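\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ltwo}[1]{\|#1\|_{L_2}}
\newcommand{\eps}{\epsilon}
\newcommand{\wid}{\mathsf w}
\newcommand{\rad}{\operatorname{rad}}

\title{Minimax rates, up to logarithms, for every multidimensional linear
functional and every sparsity pattern in the Gaussian sequence model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $L\theta\in\RR^d$, where $L$ is an arbitrary matrix
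and $\theta\in\RR^N$ is observed in Gaussian white noise of known variance. The
parameter set $K$ is only assumed to be solid, that is, stable under changing
signs and shrinking coordinates. It need not be convex, so every sparsity model
defined by a family of admissible supports is covered. We show that the minimax
root mean squared error in Euclidean norm equals, up to a factor
$C\log^{1/2}(2N)\log^2(2d)$, a sub-Gaussian modulus of continuity: the largest
value of $(\E\|LX\|^2)^{1/2}$ over sub-Gaussian random elements $X$ of $K-K$.
For another norm, the factor is multiplied by its type~2 constant, which is
logarithmic for the supremum and spectral norms. The upper bound is attained by
a minimum distance estimator, for which we make no computational claim, and it
remains valid when the signal is chosen after the noise. The lower bound
combines a positivity argument with multilevel Monte Carlo. As applications, we
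express the rate for every linear functional of a column-sparse matrix through
explicit convex bodies, and we reduce weighted sums of columns with any support
structure to a scalar problem, again up to logarithmic factors.
\end{abstract}

\section{Introduction}

Many questions about a high-dimensional signal concern only some linear
combinations of its coordinates, such as totals, contrasts or a low-resolution
image. When a single combination is wanted and the parameter set is convex, the
difficulty of the problem is described by one number. It is the modulus of
continuity, the largest change of the functional between two parameters whose
distance is at most the noise level \citep{DL91,Donoho94,PW19}. In modern
applications the functional is often vector valued, and the prior information
is some form of sparsity, which is not a convex constraint. The goal of this
paper is to find the quantity that replaces the modulus in this situation.

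Earlier work deals with particular functionals or particular sets.
\citet{CL04} studied real valued functionals on a union of $m$ convex sets.
Their general bounds on the squared risk can differ by a factor $\log m$, and
this factor grows at least like the sparsity in sparse models. \citet{CCT17}
found the rate for the sum of the coordinates of a sparse vector, and
\citet{XH25} for an arbitrary weighted sum. For the estimation of the whole
vector, solid sets were studied by \citet{DLM90}, and local entropy gives the
rate on convex and star-shaped sets \citep{Neykov22,PN24}. For general linear
images of the signal, \citet{JN20} developed polyhedral estimators and proved
their near-optimality on certain convex sets. They recently constructed such
estimators for sparse signals \citep{JN26}.

Our starting point is the work of \citet{CD17}, in which both difficulties are
present. They considered the sum of the columns of a $p\times n$ matrix with at
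most $s$ nonzero columns. Up to logarithms and for unit noise, they placed its
minimax squared risk between $sp+s^2\wedge n$ and $sp+s^2\wedge np$. They also
proved that group thresholding, which is nearly optimal for the matrix itself,
can lose a factor $\sqrt p$ for the sum. Thus, even for the simplest vector
valued functional, the answer cannot be read off from the estimation of the
signal.

We give an answer that holds for all linear functionals and all solid parameter
sets. In the classical modulus, we replace the difference of two nearby
parameters by a \emph{random} difference that is sub-Gaussian at the noise
level. Theorem~\ref{th:main} states that, for the Euclidean loss, the resulting
quantity is the minimax risk up to logarithmic factors. The same is true for
any norm with a logarithmic type~2 constant. Solid sets include sparse,
group-sparse and tree-sparse vectors, signals supported on a submatrix or on a
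connected subgraph, and $\ell_q$ balls for all $q>0$. Table~\ref{tab} places the
result among earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Parameter set & Functional & Rate given by & Up to & Reference\\
\midrule
convex & real valued & two-point modulus & constants & \citet{Donoho94}\\
sparse vectors & real valued & explicit formula & constants & \citet{XH25}\\
star-shaped & identity & local entropy & constants & \citet{PN24}\\
column-sparse & sum of columns & explicit bounds & $p$ and logs & \citet{CD17}\\
\midrule
any solid set & any & sub-Gaussian modulus & logs & Theorem~\ref{th:main}\\
\bottomrule
\end{tabular}
\caption{Descriptions of the minimax squared Euclidean risk in Gaussian noise.}
\label{tab}
\end{table}

The upper bound follows from a short duality argument, and most of the work is
in the lower bound. A sub-Gaussian signal escapes linear tests, but it may be
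easy to detect with quadratic ones, so it cannot be used directly as a prior.
We first show that, in a solid set, its conditional means can be reproduced by
priors that are hard to distinguish from pure noise by \emph{any} test. The
functional may fluctuate widely under these priors, which defeats the usual
Fano argument. We overcome this by running a hypothetical good estimator at a
geometric sequence of signal strengths and combining the results by multilevel
Monte Carlo.

\subsection{Organization}
Section~\ref{sec:general} states the general results. Section~\ref{sec:columns}
applies them to column-sparse matrices and discusses robustness.
Section~\ref{sec:conc} lists open questions. The proofs are in
Section~\ref{sec:proofs}. They rely on the lemmas of Section~\ref{sec:lemmas}
and on the classical bounds recalled in Section~\ref{sec:tails}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|x\|_2$ for the Euclidean norm and
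$\|\cdot\|_F$ for the Frobenius norm. For vectors, $|x|$, $x\wedge y$, $x_+$ and
inequalities are understood coordinatewise. The loss is a norm $\|\cdot\|$ on
$\RR^d$, and $\Ltwo{W}=(\E\|W\|^2)^{1/2}$. For a bounded set $B\subset\RR^d$,
the entropy number $e_k(B)$ is the smallest radius for which $2^k$ closed
$\|\cdot\|$-balls cover $B$. A random vector $X$ is $\sigma$-sub-Gaussian if
$\E e^{\ip vX}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$. A \emph{prior} is a
finitely supported probability measure, and $H(U)$ is the Shannon entropy of
$U$. Logarithms are natural unless a base is shown, and $c,C,C_1,\dots$ are
positive universal constants.

\section{Estimation of a linear functional on a solid set}\label{sec:general}

We observe
\begin{equation}\label{model}
Y=\theta+\sigma\xi,\qquad \theta\in K\subset\RR^N,\qquad
\xi\sim\mathcal N(0,I_N),
\end{equation}
where $\sigma>0$ and $K$ are known. We assume that $K$ is nonempty and
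\emph{solid}:
\[
\theta\in K\ \text{ and }\ |\theta'|\le|\theta|
\quad\Longrightarrow\quad\theta'\in K .
\]
It need not be convex, closed or bounded. For a linear map $L:\RR^N\to\RR^d$,
the minimax risk is
\[
R=\inf_{\widehat L}\ \sup_{\theta\in K}\
\big(\E_\theta\|\widehat L(Y)-L\theta\|^2\big)^{1/2}.
\]
Call a random vector \emph{admissible} if it is $\sigma$-sub-Gaussian and takes
finitely many values, all of them in $K-K$. The \emph{sub-Gaussian modulus} is
\begin{equation}\label{omega}
\omega=\sup\big\{\Ltwo{LX}:\ X\text{ admissible}\big\}.
\end{equation}
Restricting the supremum to $X=\pm h$, with a fair sign and $\|h\|_2\le\sigma$,
gives the classical modulus.

The type~2 constant $\tau\ge1$ of the loss is the smallest number such that
\begin{equation}\label{type}
\E\Big\|\sum_iW_i\Big\|^2\le\tau^2\sum_i\E\|W_i\|^2
\end{equation}
for all finite families of independent centered random vectors. It equals $1$
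for the Euclidean norm. It is at most $C\log^{1/2}(2d)$ for the $\ell_q$ norms
with $2\le q\le\infty$ \citep{DGVW10} and for the spectral norm of matrices
\citep{TJ74}.

\begin{theorem}\label{th:main}
For every solid set $K\subset\RR^N$, every linear map $L:\RR^N\to\RR^d$, every
$\sigma>0$ and every norm with type~2 constant $\tau$,
\[
\frac{\omega}{C\,\tau\,\log^{1/2}(2N)\,\log^2(2d)}\ \le\ R\ \le\ 18\,\omega .
\]
\end{theorem}

This is the combination of Theorems~\ref{th:upper}, \ref{th:lower}
and~\ref{th:chain} below. It reduces the proof of a minimax lower bound to the
verification of one bound on a moment generating function.

\subsection{Minimum distance estimator}

To a probability measure $\mu$ on the unit sphere of $\RR^N$ we attach the
function
\[
\Phi_\mu(x)=\log\int\exp\big(\ip vx^2/4\big)\,\mu(dv).
\]
It is a soft maximum of squared linear statistics, and it is convex, even and
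nonnegative. Let $\widehat\theta\in K$ minimize
$\theta\mapsto\Phi_\mu((Y-\theta)/\sigma)$ over $K$ up to an additive error of
$1$, and set $\widehat L^{\rm MD}=L\widehat\theta$. To have a measurable
choice, take the first suitable term of a sequence dense in $K$.

\begin{theorem}\label{th:upper}
For every solid $K$, every $L$ and every norm, there is a measure $\mu$ such
that, for all $\theta\in K$ and all $\xi\in\RR^N$,
\[
\big\|\widehat L^{\rm MD}(\theta+\sigma\xi)-L\theta\big\|^2
\le256\,\omega^2\big(1+\tfrac12\Phi_\mu(\xi)\big).
\]
If $\xi$ is $1$-sub-Gaussian, then $\E e^{\Phi_\mu(\xi)}\le\sqrt2$. In
particular, $R\le18\,\omega$.
\end{theorem}

This estimator is a smoothed relative of the polyhedral estimators of
\citet{JN20}. The measure $\mu$ depends on $K$, $L$, $\sigma$ and the norm. As
in \citet{PW19}, its existence comes from a minimax theorem.

\subsection{Lower bounds and minimax rate optimality}

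For a prior $\pi$, let $\Prob_\pi$ be the law of $Y$ when $\theta\sim\pi$, and
let $\Prob_0$ be the law of pure noise. With $\theta,\theta'$ independent draws
from $\pi$, set
\begin{equation}\label{D}
D(\pi)=\log\E\exp\big(\ip\theta{\theta'}/\sigma^2\big)
=\log\big(1+\chi^2(\Prob_\pi\,\|\,\Prob_0)\big).
\end{equation}
This is the quantity used in second moment lower bounds for testing
\citep{IS03,ABDL10}. For real $k\ge1$, define
\[
M_k=\text{closure of }\big\{\E_\pi\theta:\ \pi\text{ is a prior on }K,\
D(\pi)\le k\big\},
\]
and for integer $k$ put $\eps_k=e_k(LM_k)$. The set $M_k$ is convex, even though
$K$ is not.

\begin{theorem}\label{th:lower}
For every solid $K$, every $L$, every norm and every integer $k\ge1$,
\[
\eps_k\le720\,\tau\log(2k)\,R .
\]
\end{theorem}

Fano's inequality would give this at once if $L\theta$ were concentrated under
each prior. Here only the \emph{means} of the priors are separated, and the
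fluctuations of $L\theta$ can exceed the separation by a factor $\sqrt k$. The
proof uses the multilevel Monte Carlo method \citep{Giles08}, in a way that
resembles the use of Maurey's empirical method for convex hulls \citep{CKP99}.

The next result links admissible vectors to the sets $M_k$. It is the step that
uses the full strength of solidity.

\begin{proposition}\label{prop:key}
Let $K$ be solid, $X$ admissible and $k\ge1$. For every event $A$ with
$\Prob(A)\ge e^{-k}$,
\[
\E[X\mid A]\in C_1\log^{1/2}(2N)\,M_k .
\]
\end{proposition}

For a nonnegative prior, the gradient of $D$ is a positive combination of
vectors indexed by words in the alphabet $[N]$, and a word of length $j$ costs
only $j\log N$ in a union bound. This use of positivity is akin to the second
moment proof of the spread lemma by \citet{MNSZ22}. A chaining argument along
conditional expectations then gives the following bound.

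\begin{theorem}\label{th:chain}
For every solid $K$, every $L$ and every norm,
\[
\omega\le C\log^{1/2}(2N)\sum_{j\ge0:\ 2^j\le d}\eps_{2^j}.
\]
\end{theorem}

The sum has at most $C\log(2d)$ terms. Hence Theorems~\ref{th:upper},
\ref{th:lower} and~\ref{th:chain} imply Theorem~\ref{th:main}. They also give a
second description of the risk.

\begin{corollary}\label{cor:entropy}
Under the assumptions of Theorem~\ref{th:main}, with
$\bar\eps=\max_{k\in[d]}\eps_k$,
\[
\frac{\bar\eps}{C\tau\log(2d)}\le R\le C\log^{1/2}(2N)\log(2d)\,\bar\eps .
\]
\end{corollary}

Three examples, all with $\sigma=1$, show the role of the assumptions.

\begin{remark}[Solidity cannot be dropped]
Let $N=2m+1$, let $K$ be the cone of all $(x_0,x,y)\in\RR\times\RR^m\times\RR^m$
with $x_0=(\|x\|_2-\|y\|_2)/\sqrt m$, and let $L$ be the first coordinate. A
vector whose first $m+1$ coordinates are independent signs, the others being
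zero, is admissible. So $\omega\ge1$. On the other hand,
$(\|x+\xi\|_2^2-m)_+^{1/2}$ estimates $\|x\|_2$ with mean squared error
$O(\sqrt m)$. So $R=O(N^{-1/4})$.
\end{remark}

\begin{remark}[A logarithmic loss is necessary]
Let $s\ge3$, $g=s\lceil\log s\rceil$ and $N=sg$. Let $K$ be the set of
$s$-sparse vectors and $L$ the sum of the coordinates. Then
$R^2\le Cs^2\log(1+N/s^2)$ \citep{CCT17}. Split $[N]$ into $s$ groups of size
$g$. Let $X_0$ equal $\sqrt{\log g}$ at one uniformly chosen index of each
group, independently across groups, and zero elsewhere. For every unit vector
$v\in\RR^g$ we have $g^{-1}\sum_ig^{v_i^2}\le2$, so $X_0-\E X_0$ is
$C$-sub-Gaussian. Also $\|\E X_0\|_2\le C$. Hence $\pm cX_0$ is admissible, and
$\omega^2/R^2\ge c\log N/\log\log N$. The power of $\log N$ in
Theorem~\ref{th:main} is therefore optimal.
\end{remark}

\begin{remark}[The type constant]\label{rem:type}
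Let $K$ be the set of $1$-sparse vectors, $L$ the identity and $\|\cdot\|$ the
$\ell_1$ norm. Then $\|X\|_1\le2\|X\|_\infty$ on $K-K$, so
$R\le18\omega\le C\log^{1/2}(2N)$. But $M_N$ contains the $\ell_1$ ball of
radius $\sqrt N$, so $\eps_N\ge\sqrt N/2$. Thus $\tau$ cannot be removed from
Theorem~\ref{th:lower}. We do not know whether it can be removed from
Theorem~\ref{th:main}.
\end{remark}

\section{Column-sparse matrices and robustness}\label{sec:columns}

In the next two subsections the parameter is a $p\times n$ matrix $\Theta$ with
columns $\theta_1,\dots,\theta_n$, so $N=np$, and the loss is Euclidean. We
write $a\approx b$ when $a/b$ and $b/a$ are at most $C\log^C(2npd)$.

\subsection{Arbitrary functionals of a column-sparse matrix}

For the model of \citet{CD17}, the sets $M_k$ can be computed. Define
\[
B_k=\Big\{\Theta\in\RR^{p\times n}:\ \|\Theta\|_F\le\sqrt k,\quad
\sum_{i=1}^n\|\theta_i\|_2\le s\vee\sqrt{sk}\Big\}.
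\]

\begin{theorem}\label{th:columns}
Let $s\in[n]$ and let $K$ be the set of matrices with at most $s$ nonzero
columns. Then $\frac\sigma3B_k\subset M_k\subset\sigma\sqrt{2\log(en)}\,B_k$
for all $k\ge1$. Consequently, for every linear map
$L:\RR^{p\times n}\to\RR^d$ and the Euclidean loss,
\[
R\approx\sigma\max_{k\in[d]}e_k(LB_k).
\]
\end{theorem}

For the sum of the columns, $LB_k$ is the ball of $\RR^p$ of radius
$\sqrt{nk}\wedge(s\vee\sqrt{sk})$. By comparison of volumes, $2^p$ balls cannot
cover it unless they have at least half its radius. This gives
$R^2\approx\sigma^2(sp+s^2\wedge np)$, the larger of the two bounds of
\citet{CD17}.

\subsection{Weighted sums with structured supports}

Let $\mathcal S$ be any nonempty family of subsets of $[n]$. Let $K_p$ be the
set of $p\times n$ matrices whose nonzero columns all lie in a single member of
$\mathcal S$. For weights $a\in\RR^n$, put
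\[
h_k=\sup\big\{\E_\pi\ip a\theta:\ \pi\text{ is a prior on }K_1\subset\RR^n,\
D(\pi)\le k\big\}.
\]
This quantity concerns only the scalar problem $p=1$.

\begin{theorem}\label{th:sums}
For $K=K_p$, $L\Theta=\sum_ia_i\theta_i$ and the Euclidean loss, $R\approx h_p$.
\end{theorem}

So the dimension $p$ acts only through the amount of divergence that a scalar
prior is allowed. Here is an example with four regimes.

\begin{corollary}\label{cor:rect}
Let the columns be indexed by $[m_1]\times[m_2]$, and let $s_j$ divide $m_j$.
Assume that the nonzero columns lie in an unknown product set $I_1\times I_2$
with $|I_j|=s_j$. For the sum of the columns and the Euclidean loss,
$R^2\approx\sigma^2\psi$, where
\[
\psi=\min\big\{s_1s_2(s_1+s_2+p),\ \ s_1m_2(s_1+p),\ \ m_1s_2(s_2+p),\ \
m_1m_2p\big\}.
\]
\end{corollary}

\subsection{Signals chosen after the noise}

\citet{CD17} interpret the nonzero columns as shifts caused by outliers. From
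that point of view, it is restrictive to assume that the shifts are
deterministic. Return to a general solid set $K$. Let $R^{\rm adv}$ be the
minimax value of $\Ltwo{\widehat L(\theta+\sigma\xi)-L\theta}$, where the
supremum is now over all joint laws of $(\theta,\xi)$ such that $\theta\in K$
and $\xi$ is $1$-sub-Gaussian. The coordinates of the noise may be dependent,
and the signal may depend on the noise.

\begin{proposition}\label{prop:adv}
For every solid $K$, every $L$ and every norm,
$\omega/2\le R^{\rm adv}\le18\,\omega$. Consequently,
$R\le R^{\rm adv}\le C\tau\log^{1/2}(2N)\log^2(2d)\,R$.
\end{proposition}

\begin{proof}
The bound $R^{\rm adv}\le18\omega$ follows from Theorem~\ref{th:upper}. For the
lower bound, write an admissible $X$ as $a-b$, with $a,b\in K$ functions of
$X$. The pairs $(a,-X/2\sigma)$ and $(b,X/2\sigma)$ produce the same
observation $(a+b)/2$. By the triangle inequality, every estimator has risk at
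least $\Ltwo{LX}/2$ for one of them. The last claim follows from
Theorem~\ref{th:main}.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conc}

For the Euclidean loss, one modulus gives the minimax risk of every linear
functional on every solid set, up to logarithmic factors. To this accuracy,
fitting the signal by linear statistics is optimal, and independent Gaussian
noise is as harmful as any sub-Gaussian noise known to an adversary.

Several questions remain. The exponent of $\log(2d)$ is probably not optimal.
For norms with a large type~2 constant, such as $\ell_1$, our bounds can be
polynomially far apart. The argument uses direct observations and does not
cover regression with a general design. Finally, we have not addressed the
question, raised by \citet{CD17}, of which rates can be attained in polynomial
time.

\section{Proofs of the main results}\label{sec:proofs}

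Replacing $K$ by $K/\sigma$, we assume from now on that $\sigma=1$.

\subsection{Proofs of the results of Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The set $K-K$ is stable under multiplication by scalars in $[-1,1]$. Let
$B=\{h\in K-K:\|Lh\|>8\omega\}$. We claim that there is a measure $\mu$ with
\begin{equation}\label{sep}
\Phi_\mu(h)\ge\log16\qquad\text{for all }h\in B.
\end{equation}
We may assume that $B$ is nonempty. Let $\nu$ be a prior on $B$ and let
$X\sim\nu$. Suppose that $\E\exp(\ip vX^2/4)\le16$ for all unit vectors $v$. By
Lemma~\ref{lem:psi}, the vector $\pm X/8$ with an independent fair sign is then
admissible. This contradicts $\Ltwo{LX}>8\omega$. Therefore
\[
\inf_\nu\max_\mu\iint\exp\big(\ip vh^2/4\big)\,\mu(dv)\,\nu(dh)\ge16 .
\]
The integral is affine in each argument and weakly continuous in $\mu$, and
$\mu$ ranges over a compact convex set. The minimax theorem of
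\citet[Theorem~2]{Fan53} allows us to exchange the infimum and the maximum.
This proves \eqref{sep}.

Let $h=\widehat\theta-\theta=(\widehat\theta-Y)+\xi$. Since $\Phi_\mu$ is convex
and even, the definition of $\widehat\theta$ gives
$\Phi_\mu(h/2)\le\Phi_\mu(\xi)+1$. Put $a^2=1+\Phi_\mu(\xi)/2$. By Jensen's
inequality,
\[
\Phi_\mu\big(h/(2a)\big)\le a^{-2}\Phi_\mu(h/2)\le2<\log16 .
\]
So $h/(2a)$ belongs to $K-K$ but not to $B$, that is, $\|Lh\|\le16\,\omega a$.
The bound $\E e^{\Phi_\mu(\xi)}\le\sqrt2$ follows from Lemma~\ref{lem:psi}. It
gives $\E a^2\le1+\frac14\log2$, and hence $R\le18\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $r>R$ and let $\widehat L$ be an estimator with risk at most $r$ on $K$. Set
\[
J=\lceil\log_4k\rceil,\qquad a_j=\frac{2^{-j}}{4\sqrt{J+1}}\quad(0\le j\le J).
\]
Let $\pi$ be a prior on $K$ with $D(\pi)\le k$ and mean $x$. We construct an
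auxiliary experiment that contains little information, but from which $Lx$ can
be estimated accurately.

\paragraph{The experiment.}
A sample of level $j<J$ is a pair $(a_j\theta+\xi,\ a_{j+1}\theta+\xi')$, where
$\theta\sim\pi$ and $\xi,\xi'$ are standard Gaussian, all three being
independent. A sample of level $J$ is a single vector $a_J\theta+\xi$. We
observe $4^j$ samples of level $j$ for each $j=0,\dots,J$. All the samples are
independent, and each one uses a new draw of $\theta$. Call $Q_\pi$ their joint
law, and $Q_0$ the law obtained with $\theta=0$.

By \eqref{D} applied in $\RR^{2N}$ and Jensen's inequality, the
Kullback--Leibler divergence of one sample of level $j<J$ from pure noise is at
most
\[
\log\E\exp\big((a_j^2+a_{j+1}^2)\ip\theta{\theta'}\big)\le2a_j^2k .
\]
The bound $2a_J^2k$ holds at level $J$ for the same reason. Therefore
\begin{equation}\label{KL}
\mathrm{KL}(Q_\pi\,\|\,Q_0)\le\sum_{j=0}^J4^j\cdot2a_j^2k=k/8 .
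\end{equation}

\paragraph{The estimator.}
From a sample of level $j<J$, and from a sample of level $J$, compute
respectively
\[
G_j=\frac{\widehat L(a_j\theta+\xi)}{a_j}
-\frac{\widehat L(a_{j+1}\theta+\xi')}{a_{j+1}},
\qquad G_J=\frac{\widehat L(a_J\theta+\xi)}{a_J}.
\]
Since $a_j\theta\in K$, we have
$\Ltwo{a_j^{-1}\widehat L(a_j\theta+\xi)-L\theta}\le r/a_j$. Hence
$\Ltwo{G_j}\le3r/a_j$ for $j<J$. Lemma~\ref{lem:moment} and the inequality
$1/a_J\ge\sqrt k$ give $\Ltwo{G_J}\le r/a_J+r\sqrt{27k}\le7r/a_J$. Thus
$\Ltwo{G_j-\E G_j}\le14r/a_j$ for all $j$.

Let $\widetilde L$ be the sum over $j$ of the average of the $4^j$ copies of
$G_j$. It is a function of the observations that does not depend on $\pi$. Its
expectation telescopes to $a_0^{-1}\E\widehat L(a_0\theta+\xi)$, so that
$\|\E\widetilde L-Lx\|\le r/a_0$. By \eqref{type},
\[
\E\|\widetilde L-\E\widetilde L\|^2
\le\tau^2\sum_{j=0}^J4^{-j}\Big(\frac{14r}{a_j}\Big)^2
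=(J+1)\Big(\frac{14\tau r}{a_0}\Big)^2 .
\]
Adding the two bounds, we get
\begin{equation}\label{mlmc}
\Ltwo{\widetilde L-Lx}\le15\,\tau r\sqrt{J+1}/a_0=60\,\tau r(J+1).
\end{equation}

\paragraph{Conclusion.}
Let $0<\delta<\eps_k$. There are $2^k+1$ priors $\pi_u$ on $K$ with
$D(\pi_u)\le k$ whose means satisfy $\|Lx_u-Lx_{u'}\|>\delta$ for $u\ne u'$.
Draw $u$ uniformly, observe a sample from $Q_{\pi_u}$, and guess $u$ by the
point $Lx_u$ nearest to $\widetilde L$. By \eqref{KL} and Fano's inequality,
the guess is wrong with probability at least
\[
1-\frac{k/8+\log2}{\log(2^k+1)}\ge\frac14 .
\]
A wrong guess implies $\|\widetilde L-Lx_u\|\ge\delta/2$. Comparing with
\eqref{mlmc} gives $\delta/4\le60\,\tau r(J+1)$. Since $J+1\le3\log(2k)$, the
theorem follows on letting $\delta\to\eps_k$ and $r\to R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Put $\ell=\log(2N)$. Fix $t\in\RR^N$ and a number $h>\sup_{x\in M_k}\ip tx$. The
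main step is the implication
\begin{equation}\label{tail}
\Prob(\ip tX>\delta)\ge e^{-k}\quad\Longrightarrow\quad\delta<C_2h\sqrt\ell .
\end{equation}
Admissibility and $M_k$ are invariant under changing the signs of coordinates,
so we may assume that $t\ge0$. Let $\nu$ be the conditional law of $X$ given
$\ip tX>\delta$. In Steps 1 to 3, $x$ and $x'$ are independent with law $\nu$.

\paragraph{Step 1: an extremal prior.}
Consider the maps $f$ from the support of $\nu$ to $\RR^N$ such that
$0\le f(x)\le|x|$. Put
\[
m(f)=\E\ip t{f(x)},\qquad Z(f)=\E e^{\ip{f(x)}{f(x')}} .
\]
If $x=a-b$ with $a,b\in K$, then $f(x)\le|a|+|b|$. So $f(x)$ is the sum of the
two nonnegative vectors $f(x)\wedge|a|$ and $(f(x)-|a|)_+$, and both belong to
$K$ by solidity. Draw $x$ and select one of these two vectors by a fair coin.
This defines a prior on $K$ with mean $\E f(x)/2$. Since the selected vector
lies between $0$ and $f(x)$, this prior has $D\le\log Z(f)$. By
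Lemma~\ref{lem:M},
\begin{equation}\label{mZ}
m(f)\le2h\max\big\{1,\sqrt{\log Z(f)/k}\big\}.
\end{equation}

The maps $f$ form a finite product of compact intervals. From now on, let $f$
maximize $m(f)-\frac\lambda2\log Z(f)$, where $\lambda=4h/k$, and write $m$ and
$Z$ for the values at $f$. Comparison with the zero map gives
$\log Z\le km/(2h)$. Inserting this in \eqref{mZ} gives $m\le2h$.

\paragraph{Step 2: first-order conditions.}
The derivative of the objective with respect to $f_i(x)$ is
$\nu(x)(t_i-v_i(x))$, where
\[
v(x)=\frac\lambda Z\,\E_{x'}\big[f(x')\,e^{\ip{f(x)}{f(x')}}\big]\ge0 .
\]
Hence $f_i(x)=|x_i|$ if $t_i>v_i(x)$, and $f_i(x)=0$ if $t_i<v_i(x)$. It follows
that
\[
\beta(x):=\ip{(t-v(x))_+}{|x|}=\ip{t-v(x)}{f(x)} .
\]
Let $\kappa=Z^{-1}\E[\ip{f(x)}{f(x')}e^{\ip{f(x)}{f(x')}}]\ge0$. Taking
expectations in the last display gives $\E\beta(x)+\lambda\kappa=m\le2h$.
Therefore
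\begin{equation}\label{kkt}
\E\beta(x)\le2h,\qquad\kappa\le k/2,\qquad
\ip tx\le\ip{t\wedge v(x)}{x}+\beta(x),
\end{equation}
where the last inequality uses $t=t\wedge v+(t-v)_+$.

\paragraph{Step 3: the gradient lies in a set of small width.}
For a word $\alpha=(i_1,\dots,i_j)\in[N]^j$ of length $|\alpha|=j\ge0$, write
$f_\alpha(x)=f_{i_1}(x)\cdots f_{i_j}(x)$ and $b_\alpha=\E f_\alpha(x)$. Since
$f\ge0$, the equality $b_\alpha=0$ forces $f_\alpha=0$. We discard such words.
For the others, put
\[
\rho_\alpha=\frac{b_\alpha^2}{|\alpha|!\,Z},\qquad
q_\alpha=\frac{\E[f_\alpha(x)f(x)]}{b_\alpha}\in\RR^N .
\]
The expansion
$e^{\ip{f(x)}{f(x')}}=\sum_\alpha f_\alpha(x)f_\alpha(x')/|\alpha|!$ has
nonnegative terms. It gives
\begin{equation}\label{words}
\sum_\alpha\rho_\alpha=1,\qquad
\sum_\alpha\rho_\alpha|\alpha|=\sum_\alpha\rho_\alpha\|q_\alpha\|_2^2=\kappa,
\qquad
v(x)=\lambda\sum_\alpha\rho_\alpha\frac{f_\alpha(x)}{b_\alpha}\,q_\alpha .
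\end{equation}
Let $r_\alpha=(k+|\alpha|\ell)^{1/2}$. Let $V$ be the closed convex hull of $0$
and of the vectors $q_\alpha/(r_\alpha\|q_\alpha\|_2)$ with $q_\alpha\ne0$. In
the notation of Lemma~\ref{lem:tal}, $\rad(V)\le k^{-1/2}$. For $y\ge\sqrt2$,
the union bound gives
\[
\Prob\Big(\sup_{v\in V}\ip v\xi>y\Big)
\le\sum_{j\ge0}N^je^{-y^2(k+j\ell)/2}\le2e^{-y^2/2},
\]
and integrating yields $\wid(V)\le2$.

The coefficients in the last formula of \eqref{words} are nonnegative. So
$v(x)\in\Lambda(x)V$, where
\[
\Lambda(x)=\lambda\sum_\alpha\rho_\alpha\frac{f_\alpha(x)}{b_\alpha}\,
r_\alpha\|q_\alpha\|_2 .
\]
By the Cauchy--Schwarz inequality, \eqref{words} and \eqref{kkt},
\[
\E\Lambda(x)=\lambda\sum_\alpha\rho_\alpha r_\alpha\|q_\alpha\|_2
\le\lambda\sqrt{\kappa(k+\kappa\ell)}\le2h\sqrt{2+\ell}\le4h\sqrt\ell .
\]

\paragraph{Step 4: use of sub-Gaussianity.}
Consider the deterministic set $V'=\{t\wedge v:v\in16h\sqrt\ell\,V\}$. The map
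$v\mapsto t\wedge v$ is $1$-Lipschitz, and it fixes $0$ because $t\ge0$. By
Lemma~\ref{lem:tal}(a), $\wid(V')\le32h\sqrt\ell$ and
$\rad(V')\le16h\sqrt{\ell/k}$.

By Markov's inequality, with $\nu$-probability at least $1/2$ we have both
$\beta(x)\le8h$ and $\Lambda(x)\le16h\sqrt\ell$. For such $x$, the vector
$t\wedge v(x)$ belongs to $V'$, and \eqref{kkt} gives
$\ip{t\wedge v(x)}x>\delta-8h$. Returning to the unconditional law of $X$,
\[
\Prob\Big(\sup_{v\in V'}\ip vX>\delta-8h\Big)\ge\tfrac12e^{-k}>2e^{-(k+2)} .
\]
Lemma~\ref{lem:tal}(b) with $y=\sqrt{k+2}$ now gives
$\delta-8h\le Ch\sqrt\ell$. This proves \eqref{tail}.

\paragraph{Step 5: conditional means.}
For $y\ge1$, Lemma~\ref{lem:M} shows that \eqref{tail} applies with $(ky^2,hy)$
in place of $(k,h)$. Hence $\Prob(\ip tX>C_2hy\sqrt\ell)\le e^{-ky^2}$. If
$\Prob(A)\ge e^{-k}$, then
\[
\E[\ip tX\mid A]\le C_2h\sqrt\ell\Big(1+\int_1^\infty e^{k(1-y^2)}dy\Big)
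\le\tfrac32C_2h\sqrt\ell .
\]
This holds for every $t$ and every $h>\sup_{x\in M_k}\ip tx$. Since $M_k$ is
closed and convex, the proposition follows with $C_1=3C_2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
Let $X$ be admissible with $\varrho=\Ltwo{LX}>0$. Put $J=\lceil\log_2d\rceil$
and $b=C_1\log^{1/2}(2N)$. We construct discrete variables $U_J,\dots,U_0$ with
$H(U_j)\le5\cdot2^j$. The first is a function of $X$, and each of the others is
a function of its predecessor. We write $X_j=\E[X\mid U_j]$. We use the fact
that a positive integer random variable $\eta$ satisfies
$H(\eta)\le\E\eta\cdot\log2$, as one sees by comparing its law with
$(2^{-i})_{i\ge1}$.

\paragraph{Initialization.}
Let $\eta=1\vee\lceil\|LX\|/\varrho\rceil$, so that $\E\eta\le2$. The ball of
radius $\eta\varrho$ in $\RR^d$ can be covered by $(9\eta)^d$ balls of radius
$\varrho/4$. Let $U_J$ record $\eta$ and the first of these balls that contains
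$LX$. Then $H(U_J)\le2\log2+d\log18\le5\cdot2^J$. Since balls are convex, $LX_J$
lies in the same ball as $LX$. So $\|LX-LX_J\|\le\varrho/2$.

\paragraph{Induction.}
Suppose that $U_j$ is constructed, with $j\ge1$, and let $k=2^{j-1}$. Write
$P(u)=\Prob(U_j=u)$ and set
\[
\eta=1\vee\Big\lceil\sqrt{k^{-1}\log(1/P(U_j))}\,\Big\rceil .
\]
Then $(\E\eta^2)^{1/2}\le1+\sqrt{H(U_j)/k}\le1+\sqrt{10}$. By
Proposition~\ref{prop:key} and Lemma~\ref{lem:M},
\[
X_j\in b\,M_{\eta^2k}\subset b\eta\,M_k .
\]
Fix a covering of $LM_k$ by $2^k$ balls of radius $\eps_k$. Let $U_{j-1}$ record
$\eta$ and the first of these balls that contains $LX_j/(b\eta)$. Then
\[
H(U_{j-1})\le(k+1+\sqrt{10})\log2\le5k .
\]
Since $X_{j-1}=\E[X_j\mid U_{j-1}]$, convexity of balls again gives
$\|LX_j-LX_{j-1}\|\le2b\eta\eps_k$. Hence $\Ltwo{LX_j-LX_{j-1}}\le9b\,\eps_k$.

\paragraph{Last term.}
The same argument with $k=1$ shows that $X_0\in b\eta M_1$, with
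$(\E\eta^2)^{1/2}\le1+\sqrt5$. For $x\in M_1$, the set $LM_1$ contains the
segment $[-Lx,Lx]$, and therefore $\|Lx\|\le2\eps_1$. So
$\Ltwo{LX_0}\le7b\,\eps_1$. Summing all the terms,
\[
\varrho\le\frac\varrho2+9b\sum_{j=0}^{J-1}\eps_{2^j}+7b\,\eps_1 .
\]
Since $2^{J-1}\le d$, the theorem follows.
\end{proof}

\subsection{Proofs of the results of Section~\ref{sec:columns}}

\begin{proof}[Proof of Theorem~\ref{th:columns}]
Let $\Theta$ be the mean of a prior on $K$ with $D\le k$. By Lemma~\ref{lem:M},
$\|\Theta\|_F\le\sqrt k$. Choose unit vectors $u_i$ with
$\ip{u_i}{\theta_i}=\|\theta_i\|_2$. Apply Lemma~\ref{lem:max} to the matrices
with columns $u_i\mathbf 1_{i\in S}$, where $|S|=s$. There are at most $n^s$ of
them, and each has norm $\sqrt s$. We obtain
\[
\sum_i\|\theta_i\|_2\le\sqrt{2s(k+s\log n)}
\le\sqrt{2\log(en)}\,\big(s\vee\sqrt{sk}\big).
\]
This proves the second inclusion.

For the first inclusion, let $\Theta\in B_k$. Every element of $K$ with
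Frobenius norm at most $\sqrt k$ belongs to $M_k$, as the mean of a point mass.

Suppose first that $k\ge s$. Sort the columns by decreasing norm and split them
into consecutive blocks of size $s$. This writes $\Theta$ as a sum of elements
of $K$. The Frobenius norm of each block after the first is at most $s^{-1/2}$
times the sum of the column norms of the previous block. So the norms of the
blocks add up to at most
$\|\Theta\|_F+s^{-1/2}\sum_i\|\theta_i\|_2\le2\sqrt k$. By convexity,
$\Theta\in2M_k$.

Suppose now that $k<s$. At most $k$ columns have norm larger than $1$, and they
form an element of $M_k$. Split the other nonzero columns into groups, closing
a group as soon as the sum of its norms reaches $1$. There are at most $s$
groups, and each has a sum of norms at most $2$. Independently in each group,
select at most one index, the index $i$ having probability $\|\theta_i\|_2/2$.
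Put $\theta_i/\|\theta_i\|_2$ in the selected columns and zero elsewhere. This
is a prior on $K$. Its mean is half of the matrix of small columns, and
\[
D\le\frac{e-1}4\sum_i\|\theta_i\|_2^2\le k .
\]
Hence $\Theta\in M_k+2M_k=3M_k$. The formula for $R$ follows from
Corollary~\ref{cor:entropy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sums}]
The set $K_p$ and the functional $D$ are invariant under applying one
orthogonal map to all the columns. So the compact convex set $LM_k$ is a
Euclidean ball centered at the origin. Its radius is the largest value of its
first coordinate. Restricting a prior to the first row does not increase $D$,
by data processing for the $\chi^2$ divergence. Conversely, a prior on $K_1$
can be placed in the first row. The radius is therefore $h_k$. It follows that
$\eps_k\le h_k\le h_p$ for $k\le p$, and comparison of volumes gives
$\eps_p\ge h_p/2$. We conclude by Corollary~\ref{cor:entropy} with $d=p$.
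\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rect}]
By Theorem~\ref{th:sums}, it suffices to evaluate $h_p$. Every support is
contained in a set of each of the four forms $I_1\times I_2$,
$I_1\times[m_2]$, $[m_1]\times I_2$ and $[m_1]\times[m_2]$. Applying
Lemma~\ref{lem:max} to the indicator vectors of each family in turn gives
$h_p^2\le2\psi\log(em_1m_2)$.

For the converse, split $[m_j]$ into $s_j$ equal groups and form $I_j$ by
picking one uniform index in each group, all choices being independent. The
overlap $O_j$ of two independent copies of $I_j$ is binomial with mean
$\gamma_j=s_j^2/m_j$, so $\E e^{O_j}\le e^{2\gamma_j}$. The variable
$W_j=(O_j-2\gamma_j)_+$ then satisfies $W_j\le s_j$ and $\E e^{W_j}\le2$. Put
$z=\sqrt\psi/(s_1s_2)$. The four terms of $\psi$ give
\[
z^2W_1W_2\le W_1+W_2+p,\quad z^2\gamma_2W_1\le W_1+p,\quad
z^2\gamma_1W_2\le W_2+p,\quad z^2\gamma_1\gamma_2\le p .
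\]
Hence $z^2O_1O_2\le9p+3W_1+3W_2$. The law of
$(z/4)\mathbf 1_{I_1\times I_2}$ therefore has
$D\le\frac{9}{16}p+\frac38\log2\le p$. This proves that $h_p\ge\sqrt\psi/4$.
\end{proof}

\section{Some technical lemmas}\label{sec:lemmas}

In this section, $\sigma=1$ and $K$ is solid.

\begin{lemma}\label{lem:M}
Multiplying $\theta$ by $a\in[0,1]$ turns a prior $\pi$ on $K$ into a prior on
$K$ with $D\le a^2D(\pi)$. Consequently, $M_{y^2k}\subset yM_k$ for $y\ge1$.
The set $M_k$ is convex, is invariant under changing the signs of coordinates,
and lies in the Euclidean ball of radius $\sqrt k$.
\end{lemma}

\begin{proof}
The first claim is Jensen's inequality for $z\mapsto z^{a^2}$. Convexity holds
because $\chi^2(\Prob_\pi\|\Prob_0)$ is a convex function of $\pi$. Sign changes
preserve both $K$ and $D$. Finally,
$\|\E_\pi\theta\|_2^2=\E\ip\theta{\theta'}\le D(\pi)$.
\end{proof}

\begin{lemma}\label{lem:moment}
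Suppose that an estimator $\widehat L$ has risk at most $r$ on $K$. If $\pi$ is
a prior on $K$ with $D(\pi)\le k$, where $k\ge1$, then
$\E_\pi\|L\theta\|^2\le27r^2k$.
\end{lemma}

\begin{proof}
Let $a=k^{-1/2}$. By Lemma~\ref{lem:M}, the density of $a\theta+\xi$ with
respect to $\Prob_0$ has second moment at most $e$ under $\Prob_0$. Since
$0\in K$, the Cauchy--Schwarz inequality gives
$\E\|\widehat L(a\theta+\xi)\|\le r\sqrt e$. Also
$\E\|\widehat L(a\theta+\xi)-aL\theta\|\le r$. Hence
\begin{equation}\label{first}
\E_\pi\|L\theta\|\le3r\sqrt k .
\end{equation}
For $y\ge0$, let $A_y=\{\|L\theta\|^2>9r^2(k+2y)\}$. If $\pi(A_y)\ge e^{-y}$,
the prior $\pi(\cdot\mid A_y)$ has $D\le k+2y$. This contradicts \eqref{first}
applied to that prior. So $\pi(A_y)\le e^{-y}$, and integration gives
$\E_\pi\|L\theta\|^2\le9r^2(k+2)$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $V$ be a finite set of vectors of Euclidean norm at most $b$, and let
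$D(\pi)\le k$. Then
$\E_\pi\max_{v\in V}\ip v\theta\le b\sqrt{2(k+\log|V|)}$.
\end{lemma}

\begin{proof}
Let $F(y)=\max_{v\in V}\ip vy$. By Jensen's inequality and the
Donsker--Varadhan inequality, for every $\lambda>0$,
\[
\lambda\,\E F(\theta)\le\lambda\,\E F(\theta+\xi)
\le\mathrm{KL}(\Prob_\pi\|\Prob_0)+\log\E e^{\lambda F(\xi)}
\le k+\log|V|+\lambda^2b^2/2 .
\]
It remains to optimize over $\lambda$.
\end{proof}

\section{Tail bounds}\label{sec:tails}

\begin{lemma}\label{lem:psi}
If a real random variable $W$ is $1$-sub-Gaussian, then
$\E e^{W^2/4}\le\sqrt2$. If $W$ is symmetric and $\E e^{W^2/4}\le16$, then $W$
is $8$-sub-Gaussian.
\end{lemma}

\begin{proof}
With $g$ standard Gaussian and independent of $W$,
$\E e^{W^2/4}=\E e^{gW/\sqrt2}\le\E e^{g^2/4}=\sqrt2$. For the second claim, use
$\E W^{2j}\le16\cdot4^jj!$ and $(2j)!\ge2^j(j!)^2$ to get
$\E e^{\lambda W}\le1+\sum_{j\ge1}16(2\lambda^2)^j/j!\le e^{32\lambda^2}$.
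\end{proof}

Part (a) of the last lemma is a consequence of the Sudakov--Fernique
inequality. Part (b) is the comparison theorem of \citet{Talagrand87} in its
tail form. See \citet[Theorems~7.2.11, 8.5.5 and~8.6.1]{Vershynin18}.

\begin{lemma}\label{lem:tal}
For a bounded set $V\subset\RR^N$ containing $0$, let
$\wid(V)=\E\sup_{v\in V}\ip v\xi$, with $\xi$ standard Gaussian, and
$\rad(V)=\sup_{v\in V}\|v\|_2$.
\begin{itemize}
\item[(a)] If $F:\RR^N\to\RR^N$ is $1$-Lipschitz for the Euclidean norm and
$F(0)=0$, then $\wid(F(V))\le\wid(V)$ and $\rad(F(V))\le\rad(V)$.
\item[(b)] If $X$ is $1$-sub-Gaussian, then for all $y\ge0$,
\[
\Prob\Big(\sup_{v\in V}\ip vX>C\big(\wid(V)+y\rad(V)\big)\Big)\le2e^{-y^2}.
\]
\end{itemize}
\end{lemma}

\begin{thebibliography}{99}\small

\bibitem[Addario-Berry et~al.(2010)]{ABDL10}
L.~Addario-Berry, N.~Broutin, L.~Devroye and G.~Lugosi.
On combinatorial testing problems. \emph{Ann. Statist.}, 38:3063--3092, 2010.

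\bibitem[Cai and Low(2004)]{CL04}
T.~T. Cai and M.~G. Low. Minimax estimation of linear functionals over
nonconvex parameter spaces. \emph{Ann. Statist.}, 32:552--576, 2004.

\bibitem[Carl et~al.(1999)]{CKP99}
B.~Carl, I.~Kyrezi and A.~Pajor. Metric entropy of convex hulls in Banach
spaces. \emph{J. London Math. Soc.}, 60:871--896, 1999.

\bibitem[Collier et~al.(2017)]{CCT17}
O.~Collier, L.~Comminges and A.~B. Tsybakov. Minimax estimation of linear and
quadratic functionals on sparsity classes. \emph{Ann. Statist.}, 45:923--958,
2017.

\bibitem[Collier and Dalalyan(2017)]{CD17}
O.~Collier and A.~S. Dalalyan. Minimax estimation of a multidimensional linear
functional in sparse Gaussian models and robust estimation of the mean.
arXiv:1712.05495, 2017.

\bibitem[Donoho(1994)]{Donoho94}
D.~L. Donoho. Statistical estimation and optimal recovery.
\emph{Ann. Statist.}, 22:238--270, 1994.

\bibitem[Donoho and Liu(1991)]{DL91}
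D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, III.
\emph{Ann. Statist.}, 19:668--701, 1991.

\bibitem[Donoho et~al.(1990)]{DLM90}
D.~L. Donoho, R.~C. Liu and B.~MacGibbon. Minimax risk over hyperrectangles,
and implications. \emph{Ann. Statist.}, 18:1416--1437, 1990.

\bibitem[D\"umbgen et~al.(2010)]{DGVW10}
L.~D\"umbgen, S.~van~de Geer, M.~Veraar and J.~Wellner. Nemirovski's
inequalities revisited. \emph{Amer. Math. Monthly}, 117:138--160, 2010.

\bibitem[Fan(1953)]{Fan53}
K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.

\bibitem[Giles(2008)]{Giles08}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.},
56:607--617, 2008.

\bibitem[Ingster and Suslina(2003)]{IS03}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing
Under Gaussian Models}. Springer, 2003.

\bibitem[Juditsky and Nemirovski(2020)]{JN20}
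A.~Juditsky and A.~Nemirovski. On polyhedral estimation of signals via indirect
observations. \emph{Electron. J. Statist.}, 14:458--502, 2020.

\bibitem[Juditsky and Nemirovski(2026)]{JN26}
A.~Juditsky and A.~Nemirovski. Recovering linear images of sparse signals from
indirect observations. arXiv:2609.06182, 2026.

\bibitem[Mossel et~al.(2022)]{MNSZ22}
E.~Mossel, J.~Niles-Weed, N.~Sun and I.~Zadik. A second moment proof of the
spread lemma. arXiv:2209.11347, 2022.

\bibitem[Neykov(2022)]{Neykov22}
M.~Neykov. On the minimax rate of the Gaussian sequence model under bounded
convex constraints. arXiv:2201.07329, 2022.

\bibitem[Polyanskiy and Wu(2019)]{PW19}
Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation,
with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem[Prasadan and Neykov(2024)]{PN24}
A.~Prasadan and M.~Neykov. Information theoretic limits of robust sub-Gaussian
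mean estimation under star-shaped constraints. arXiv:2412.03832, 2024.

\bibitem[Talagrand(1987)]{Talagrand87}
M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Math.},
159:99--149, 1987.

\bibitem[Tomczak-Jaegermann(1974)]{TJ74}
N.~Tomczak-Jaegermann. The moduli of smoothness and convexity and the
Rademacher averages of the trace classes $S_p$ ($1\le p<\infty$).
\emph{Studia Math.}, 50:163--182, 1974.

\bibitem[Vershynin(2018)]{Vershynin18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press,
2018.

\bibitem[Xie and Huang(2025)]{XH25}
J.~Xie and D.~Huang. Minimax and adaptive estimation of general linear
functionals under sparsity. arXiv:2509.25595, 2025.

\end{thebibliography}
\end{document}
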